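# Semi-supervised learning in unmatched linear regression when the noise distribution is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of unmatched linear regression rests on a known noise distribution. Without this knowledge, unmatched data cannot even rule out that the regression vector is zero. We determine how much $n$ unmatched covariates and responses are nevertheless worth once $m$ matched pairs are added. We construct a confidence region which is valid in finite samples for all noise and covariate distributions. For bounded covariates, it shrinks in $p$ local coordinates at the rates $\min\{m^{-1/2},n^{-\gamma_j}\}$, up to an arbitrarily small loss in the exponent. The exponents $\gamma_j\in[0,1/2]$ are explicit functions of the tail of the noise and of the complex zeros of the Laplace transform of the linear predictor. Under regularity conditions on the noise, they are optimal for almost every regression vector. For light tails, the optimal statistical gain has the same order as if the noise distribution were known up to location. With independent covariates, the whole vector is then estimated at the rate $\sqrt n$, however slowly $m$ grows. For exponential tails, there are two sharp signal-to-noise thresholds. For Gaussian and Laplace noise, we also find the semiparametric efficiency bound as $m/n\to0$ and give asymptotically normal estimators which come arbitrarily close to it.

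## 1 Background and contributions

### 1.1 An overview

Consider the model
$$Y=\beta_0^\top X+\epsilon,\qquad X\in\mathbb R^p,\quad \epsilon\text{ independent of }X. \tag{1}$$
In unmatched regression, covariates and responses are sampled separately. Azadkia and Balabdaoui (2024) estimate $\beta_0$ by comparing the empirical distribution of the responses with a convolution involving the noise distribution. Balabdaoui, Slawski and Steffani (2025) study identifiability, and Balabdaoui, Di Noia and Durot (2025) estimate the distribution of $\beta_0^\top X$. For monotone regression functions, see Rigollet and Weed (2019) and Balabdaoui, Doss and Durot (2021). For the related shuffled model, see Hsu, Shi and Sun (2017).

The starting point of this work is Balabdaoui and Chen (2026a), who combine $m$ matched pairs with $n$ unmatched observations. They prove asymptotic normality of a likelihood estimator when $X$ is bounded, $m/n\to\lambda\in(0,1)$, and the noise density is a known member of the exponential power family. They measure the benefit of the unmatched data by the *statistical gain*, a ratio of volumes of confidence regions. They also point out that even the noise variance is rarely known in applications. Their sequel (2026b) treats binary responses with known link functions.

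Knowledge of the noise looks indispensable. If its distribution is free, then $\beta=0$ fits the unmatched data perfectly, with $Y$ itself as the noise. Accordingly, D'Haultfœuille, Gaillac and Maurel (2022), who work with conditional mean restrictions, obtain partial identification. Deconvolution with unknown noise is possible under restrictions on smoothness, symmetry or multivariate structure (Butucea and Matias, 2005; Delaigle and Hall, 2016; Gassiat, Le Corff and Lehéricy, 2022). None of these is assumed for our estimator.

We use instead the identity $\mathbb Ee^{zY}=\mathbb Ee^{z\beta_0^\top X}\,\mathbb Ee^{z\epsilon}$ for complex $z$. A zero of the first factor is a zero of the product, whatever the noise. A few matched pairs tell us which zeros belong to the linear predictor, and the unmatched data then locate them accurately.

Separating convolution factors through their zeros is an old idea in image processing (Lane and Bates, 1987). Removing an unknown distribution by functions that annihilate it is the principle of functional differencing (Bonhomme, 2012). Xiao et al. (2026) build such functions from complex zeros in independent component analysis. In our problem, these are the mean-periodic functions of Schwartz (1947) and Kahane (1959). To our knowledge, the value of unmatched data under an unknown noise distribution has not been determined before.

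### 1.2 The setting and contributions

We observe three independent samples from (1):

- matched pairs $(X_k,Y_k)$, $k\le m$;
- unmatched covariates $\tilde X_i$, $i\le n$;
- unmatched responses $\tilde Y_j$, $j\le n$.

The distributions of $X$ and $\epsilon$ are unknown. The noise need not be centered, so the model includes an intercept. No relation between $m$ and $n$ is imposed unless stated. Our contributions are the following.

- We give a confidence region with finite-sample coverage and no tuning parameter (Theorem 1).
- We find its rate of contraction in each direction (Theorem 2) and prove that no valid region has better exponents (Theorem 3). This determines the optimal statistical gain (Corollary 1).
- In the $\sqrt n$ regime, we construct asymptotically normal estimators (Theorem 4). We identify the efficiency bound and the exact condition for regular $\sqrt n$-estimation (Theorem 5).

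### 1.3 Outline of the paper

Section 2 introduces the procedure and its rates. Section 3 treats optimality and weak convergence, and Section 4 gives examples. Section 5 discusses what remains open. Proofs are in Appendix A, and four analytic lemmas are in Appendix B.

## 2 The semi-supervised profile deconvolution estimator (SSPDE)

### 2.1 Definition and finite-sample validity

For distribution functions $G$ and $H$, define the metric $d$ by
$$d(G,H)^2=\int\Big\{(\sqrt G-\sqrt H)^2+(\sqrt{1-G}-\sqrt{1-H})^2\Big\}(y)\,\frac{dy}{\pi(1+y^2)}.$$
Let $\mathbb F_n$ be the empirical distribution function of the $\tilde Y_j$, and put
$$U_n(\beta)=\inf_F\ d\Big(\mathbb F_n,\ \frac1n\sum_{i=1}^nF(\cdot-\beta^\top\tilde X_i)\Big),$$
where $F$ ranges over all distribution functions. This is the criterion of Azadkia and Balabdaoui (2024) with two changes: the noise distribution is profiled out, and the metric is more sensitive in the tails.

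For $k\le m'=\lfloor m/2\rfloor$, put $X_k^\circ=X_{2k}-X_{2k-1}$ and $Y_k^\circ=Y_{2k}-Y_{2k-1}$. With $0/0=0$, let
$$S_m(\beta)=\frac{\big\|\sum_kX_k^\circ\tanh(Y_k^\circ-\beta^\top X_k^\circ)\big\|}{\big(\sum_k\|X_k^\circ\|^2\big)^{1/2}}.$$
The combined criterion and the confidence region are
$$Q(\beta)=nU_n(\beta)^2+S_m(\beta)^2,\qquad \widehat C_\alpha=\{\beta\in\mathbb R^p:Q(\beta)\le5/\alpha\}.$$
An SSPDE is any measurable $\widehat\beta$ with $Q(\widehat\beta)\le\inf Q+1$. One exists because $Q$ is upper semicontinuous, so the infimum may be taken over $\mathbb Q^p$.

**Theorem 1.** *For all $n\ge1$, $m\ge2$, $\beta_0$, and all distributions of $X$ and $\epsilon$, we have $\mathbb EQ(\beta_0)\le5$. Hence $\mathbb P(\beta_0\in\widehat C_\alpha)\ge1-\alpha$.*

### 2.2 The critical widths

From now on we assume:

**(A1)** $\|X\|\le B$ almost surely, and $\operatorname{Cov}(X)$ is nonsingular.

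Let $\mu_\beta$ be the distribution of $\beta^\top X$. For $z\in\mathbb C$, put
$$M_\beta(z)=\mathbb Ee^{z\beta^\top X},\qquad R_\beta(z)=\frac{\mathbb E[Xe^{z\beta^\top X}]}{M_\beta(z)}.$$
We write $\mu_0$, $M_0$, $R_0$ when $\beta=\beta_0$. The function $M_\beta$ is entire, $R_\beta$ is meromorphic, and $\nabla_\beta M_\beta=zR_\beta M_\beta$.

For $a\in[0,\infty]$, consider the subspace
$$V(a)=\{v\in\mathbb R^p:\ v^\top R_0\text{ has no pole in }|\operatorname{Re}z|<a\}.$$
It consists of the directions which, to first order, move no zero of $M_0$ in that strip. The *critical widths* $a_1\le\dots\le a_p$ in $[0,\infty]$ are
$$a_j=\sup\{a\ge0:\ \operatorname{codim}V(a)<j\}.$$
Thus $\operatorname{codim}V(a)\ge j$ if and only if $a>a_j$. Let $r$ be the number of finite widths.

**Lemma 1.** *Let $\Sigma(\beta)=\operatorname{Cov}(\mathbb E[X\mid\beta^\top X])$. Then $V(\infty)=\ker\Sigma(\beta_0)$, and so $r=\operatorname{rank}\Sigma(\beta_0)$.*

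This is the matrix used in sliced inverse regression (Li, 1991).

The zeros also provide local coordinates. Let $z_0$ be a zero of $M_0$ of multiplicity $\ell$. Let $\mathcal D$ be a disc around $z_0$ whose closure contains no other zero and does not contain $0$. For $\beta$ near $\beta_0$, the function $M_\beta$ has $\ell$ zeros in $\mathcal D$. Let $P_\beta$ be the monic polynomial with these zeros. By the argument principle, its coefficients are real-analytic in $\beta$. We call the real and imaginary parts of the coefficients of $P_\beta-P_{\beta_0}$ *zero coordinates* of *depth* $|\operatorname{Re}z_0|$.

We call $\beta_0$ *generic* if two conditions hold. First, the Jacobian of each finite family of zero coordinates has locally constant rank at $\beta_0$. Second, $\operatorname{rank}\Sigma(\beta_0)=\max_\beta\operatorname{rank}\Sigma(\beta)$.

**Lemma 2.** *Lebesgue almost every $\beta_0$ is generic. For every $\beta_0$ and every small $\eta_0>0$, there is an analytic diffeomorphism $\theta$ from a neighborhood of $\beta_0$ onto a cube centered at $\theta(\beta_0)=0$ with the following properties.*

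1. *For $j\le r$, $\theta_j$ is a zero coordinate of depth less than $a_j+\eta_0$.*
2. *If $\beta_0$ is generic and $\theta_1(\beta)=\dots=\theta_{j-1}(\beta)=0$, then $M_\beta/M_0$ is holomorphic in $|\operatorname{Re}z|<a_j$.*
3. *If $\beta_0$ is generic and $\theta_1(\beta)=\dots=\theta_r(\beta)=0$, then $\beta^\top(X-\mathbb EX)\stackrel d=\beta_0^\top(X-\mathbb EX)$.*

### 2.3 Rates of convergence

The noise enters through its tail index
$$\kappa=\sup\{s\ge0:\mathbb Ee^{s|\epsilon|}<\infty\}\in[0,\infty]$$
and its transform $M^\epsilon(z)=\mathbb Ee^{z\epsilon}$. We assume:

**(A2)** $M^\epsilon$ and $M_0$ have no common zero in $|\operatorname{Re}z|<\kappa$.

This always holds for Gaussian, Laplace and logistic noise, whose transforms have no zeros. For any other fixed noise distribution it holds for almost every $\beta_0$. Indeed, multiplying $\beta_0$ by $c$ divides the zeros of $M_0$ by $c$, so each ray contains only countably many exceptions.

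Define
$$\gamma_j=\begin{cases}1/2,&a_j<\kappa/2,\\ 1-a_j/\kappa,&\kappa/2\le a_j<\kappa,\\ 0,&a_j\ge\kappa.\end{cases}\tag{2}$$
Given $\eta>0$, set $\eta_j=0$ if $a_j<\kappa/2$ or $\kappa=\infty$, and $\eta_j=\eta$ otherwise. Put
$$\delta_j^\pm=\min\{m^{-1/2},\ n^{-\gamma_j\pm\eta_j}\}.$$

**Theorem 2.** *Assume (A1) and (A2). Fix $\eta>0$ and take the chart of Lemma 2 with $\eta_0$ small enough. Let $n,m\to\infty$ at any relative speed. Then $\widehat C_\alpha$ lies in the domain of the chart with probability tending to one, and*
$$\sup_{\beta\in\widehat C_\alpha}|\theta_j(\beta)|=O_{\mathbb P}(\delta_j^+),\qquad\theta_j(\widehat\beta)=O_{\mathbb P}(\delta_j^+),\qquad j=1,\dots,p.$$
*In particular, $\widehat\beta-\beta_0=O_{\mathbb P}(n^{-1/2})$ whenever $a_p<\kappa/2$.*

The procedure uses neither $\kappa$ nor the zeros, and the theorem does not require $\beta_0$ to be generic. The proofs of Theorems 1 and 2 do not use independence between the two unmatched samples, so they also cover shuffled data. They also allow the matched sample to have its own covariate and noise distributions, provided (A1) holds for both covariate distributions.

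## 3 Statistical gain and weak convergence

### 3.1 The optimal statistical gain

For the lower bound, we assume that $\epsilon$ has a density $f$ satisfying:

**(A3)** One of the following holds.

- (a) $\kappa=\infty$, and $f$ has finite Fisher information for location.
- (b) $\kappa<\infty$, and $f=g*\mathcal N(0,\sigma^2)$ for some $\sigma>0$ and some density $g$. For each $\kappa'>\kappa$ there is a constant $C$ such that $g(t+u)\le Ce^{\kappa'|u|}g(t)$ for all $t,u$. If $\kappa=0$, we also require $a_1>0$.

In (b), $g$ may be a Laplace, logistic or Student density, and $\sigma$ may be arbitrarily small.

**Theorem 3.** *Assume (A1) and (A3), let $\beta_0$ be generic, and let $\theta$ be a chart from Lemma 2. For all $\eta,\xi>0$ there is $c>0$ such that the following holds for all $n,m\ge2$. If $|\theta_j(\beta)|\le c\,\delta_j^-$ for all $j$, then there is a noise density $f_\beta$ for which the distributions of the entire data under $(\beta_0,f)$ and $(\beta,f_\beta)$ are within total variation distance $\xi$.*

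*The distribution of $X$ is the same under both. In case (a), $f_\beta$ is a translate of $f$.*

**Corollary 1.** *Assume (A1)–(A3), let $\beta_0$ be generic, and let $\alpha<1/2$. Then*
$$\operatorname{vol}(\widehat C_\alpha)=O_{\mathbb P}\Big(\prod_j\delta_j^+\Big),\qquad\operatorname{diam}(\widehat C_\alpha)=O_{\mathbb P}(\delta_p^+).$$
*Conversely, let $\mathcal C$ be any confidence region with coverage $1-\alpha$ for all regression vectors and noise densities. It may depend on the distribution of $X$. There is $c>0$, independent of $n$ and $m$, such that each of the events*
$$\operatorname{vol}(\mathcal C)\ge c\prod_j\delta_j^-\qquad\text{and}\qquad\operatorname{diam}(\mathcal C)\ge c\,\delta_p^-$$
*has probability at least $c$ under $(\beta_0,f)$.*

The matched sample alone yields regions with volume of order $m^{-p/2}$. The optimal statistical gain is therefore of order
$$G=\prod_{j=1}^p\max\Big\{1,\frac{n^{\gamma_j}}{\sqrt m}\Big\},\tag{3}$$
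up to factors $n^{\pm p\eta}$ with $\eta$ arbitrarily small. These factors are absent if $\kappa=\infty$ or $a_p<\kappa/2$.

**The case $\kappa=\infty$.** For $m\le n$, the gain is of order $(n/m)^{r/2}$. Since the lower bound uses only translates of $f$, knowing the shape of the noise distribution can improve the gain by no more than a constant factor.

**The case $0<\kappa<\infty$.** The $j$-th coordinate is estimable at the rate $\sqrt n$ if $a_j<\kappa/2$. If $\kappa/2<a_j<\kappa$, the unmatched sample acts like $n^{2(1-a_j/\kappa)}$ matched pairs. If $a_j\ge\kappa$, it is worth less than any power of $n$.

**The case $\kappa=0$.** If $a_1>0$, there is no polynomial gain in any direction.

### 3.2 Asymptotic normality and efficiency

Let $\Omega=\{|\operatorname{Re}z|<a,\ |\operatorname{Im}z|<t\}$ be a rectangle with $a<\kappa/2$ and no zero of $M_0$ on its boundary. Suppose it contains $\nu$ zeros, counted with multiplicity. Define $h=(h_0,\dots,h_{\nu-1})^\top$ by
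$$h_l(y)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{z^le^{zy}}{M_0(z)}\,dz.$$
These functions are real, and Cauchy's theorem gives $\mathbb E[h(Y)\mid\epsilon]=0$. Put $\bar h(x)=\mathbb E[h(Y)\mid X=x]$ and
$$D_\Omega=\mathbb E[h'(Y)X^\top],\qquad W_\Omega=\operatorname{Cov}h(Y)+\operatorname{Cov}\bar h(X),\qquad J_\Omega=D_\Omega^\top W_\Omega^{-1}D_\Omega.$$

For the empirical versions, let
$$\widehat M_\beta(z)=\frac1n\sum_ie^{z\beta^\top\tilde X_i},\qquad\widehat M^Y(z)=\frac1n\sum_je^{z\tilde Y_j},\qquad\widehat\Psi_l(\beta)=\frac1{2\pi i}\oint_{\partial\Omega}z^l\,\frac{\widehat M^Y(z)}{\widehat M_\beta(z)}\,dz.$$
Estimate $\nu$ by the number of zeros of $\widehat M_{\widehat\beta}$ in $\Omega$, and set $\widehat D=-\nabla\widehat\Psi(\widehat\beta)$. Let $\widehat W$ be the sum of the sample covariance matrices of the vectors with entries
$$\frac1{2\pi i}\oint_{\partial\Omega}\frac{z^le^{z\tilde Y_j}}{\widehat M_{\widehat\beta}(z)}\,dz\qquad\text{and}\qquad\frac1{2\pi i}\oint_{\partial\Omega}\frac{z^l\,\widehat M^Y(z)\,e^{z\widehat\beta^\top\tilde X_i}}{\widehat M_{\widehat\beta}(z)^2}\,dz.$$
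The one-step estimator is
$$\check\beta_\Omega=\widehat\beta+(\widehat D^\top\widehat W^{-1}\widehat D)^{-1}\widehat D^\top\widehat W^{-1}\widehat\Psi(\widehat\beta).$$

**Theorem 4.** *Assume (A1) and (A2), that $\epsilon$ has a density, and that $a_p<\kappa/2$. Then $J_\Omega$ is positive definite for all large enough $\Omega$. For such $\Omega$, as $n,m\to\infty$ at any relative speed,*
$$\sqrt n(\check\beta_\Omega-\beta_0)\to_d\mathcal N(0,J_\Omega^{-1}),\qquad\widehat D^\top\widehat W^{-1}\widehat D\to_{\mathbb P}J_\Omega.$$

The next theorem shows that the zeros carry all the information in the unmatched sample. It covers Gaussian and Laplace noise, and no Gaussian component is required in the latter case.

**Theorem 5.** *Assume (A1) and (A2), and let $m\to\infty$ with $m/n\to0$. Suppose that $f$ has finite Fisher information and satisfies one of the following:*

- *(a) $f>0$, and $f'(t)/f(t)+t/\sigma^2$ is bounded for some $\sigma>0$;*
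- *(b) $ce^{-\kappa|t|}\le f(t)\le Ce^{-\kappa|t|}$ for some $0<c\le C<\infty$ and $0<\kappa<\infty$.*

*Then the efficient information for $\beta_0$ at the rate $\sqrt n$, with the noise and covariate distributions unknown, is*
$$J=\lim_{\Omega\,\uparrow\,\{|\operatorname{Re}z|<\kappa/2\}}J_\Omega,\qquad\text{and}\qquad\ker J=V(\kappa/2).$$
*A regular $\sqrt n$-consistent estimator exists if and only if $a_p<\kappa/2$. In that case, the estimators $\check\beta_\Omega$ are regular and their asymptotic covariances decrease to the bound $J^{-1}$.*

## 4 Examples

### 4.1 Independent covariates

Let the components $X^{(1)},\dots,X^{(p)}$ be independent. The Laplace transform of a bounded nonconstant variable has zeros, by Hadamard's factorization theorem. Hence
$$\tau_j=\inf\{|\operatorname{Re}\zeta|:\mathbb Ee^{\zeta X^{(j)}}=0\}$$
is finite. The zeros of $M_\beta$ are the numbers $\zeta/\beta_j$, where $\zeta$ is a zero of the $j$-th transform.

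For almost every $\beta_0$, all coefficients are nonzero and the zeros coming from different components are distinct. Each zero coordinate is then, up to an additive constant, a multiple of a negative power of a single $\beta_j$. So $\beta_0$ is generic, $r=p$, the critical widths are the ordered values of $\tau_j/|\beta_{0j}|$, and the chart acts on each coefficient separately.

If $\kappa=\infty$, every coefficient is therefore estimable at the rate $\sqrt n$, and for $m\le n$ the gain is of order $(n/m)^{p/2}$. This applies to the settings with uniform covariates and Gaussian noise simulated by Balabdaoui and Chen (2026a).

If $0<\kappa<\infty$, the exponent for $\beta_{0j}$ depends on the signal-to-noise ratio $s_j=\kappa|\beta_{0j}|$:

| Signal-to-noise ratio | Exponent |
|---|---|
| $s_j\le\tau_j$ | $0$ |
| $\tau_j<s_j\le2\tau_j$ | $1-\tau_j/s_j$ |
| $s_j>2\tau_j$ | $1/2$ |

A uniform covariate has $\tau_j=0$. A Bernoulli$(w)$ covariate has $\tau_j=|\log(w/(1-w))|$.

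### 4.2 A closed form for the information

Let $p=1$, $X\sim\text{Bernoulli}(1/2)$ and $\beta_0>0$, and let $f$ be a symmetric density as in Theorem 5. The condition $\mathbb E[h(Y)\mid\epsilon]=0$ now reads $h(y+\beta_0)=-h(y)$. In formula (10) below, the numerator is $\frac14(\int hf')^2$ and $\mathbb Eh(Y)^2=\int h^2f$. Their ratio is maximized by the Cauchy–Schwarz inequality on $[0,\beta_0]$. The maximizer is odd, so $\bar h=0$, and we obtain
$$J=\frac14\int_0^{\beta_0}\frac{\big(\sum_{k\in\mathbb Z}(-1)^kf'(t+k\beta_0)\big)^2}{\sum_{k\in\mathbb Z}f(t+k\beta_0)}\,dt.$$

For $\mathcal N(0,\sigma^2)$ noise, $\sigma^2J\to1/4$ as $\beta_0/\sigma\to\infty$. In this limit, unmatched data with unknown noise are as informative as the same number of matched pairs. As $\beta_0/\sigma\to0$, Poisson summation gives
$$J\sim\frac{\pi^2}{2\beta_0^2}\,e^{-\pi^2\sigma^2/\beta_0^2}.$$
For weak signals, the rate $\sqrt n$ thus comes with a very large constant, and Theorem 5 shows that this is unavoidable.

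## 5 Conclusions and discussion

A slowly growing matched sample can replace knowledge of the noise distribution in unmatched linear regression. The extent to which it does so is given by (2) and (3), and one procedure attains these exponents without knowing them.

Some condition like (A2) is needed. Suppose that $\epsilon$ is the sum of a Gaussian variable and an independent copy of $\beta_0^\top X$. Moving the regression vector by $v$, and the vector in the copy by $-v$, changes the distribution of $Y$ only at order $\|v\|^2$.

Several questions remain open.

- When $\kappa<\infty$ and $a_j\ge\kappa/2$, we determine the exponent but not the subpolynomial factors. The lower bound there uses a Gaussian component in the noise.
- We do not determine the optimal rate when $\kappa=a_1=0$, or when the covariates are unbounded.
- The exact efficiency bound is obtained only for $m/n\to0$.
- We have not studied computation. The problem defining $U_n(\beta)^2$ is convex in $F$, but $Q$ need not be convex in $\beta$.

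## Appendix A: Proofs of the main results

The letter $C$ denotes constants that do not depend on $n$ or $m$. Suprema are interpreted in outer probability where necessary. We write $F^Y$ for the distribution function of $Y$ and $M^Y=M_0M^\epsilon$.

### A.1 Proofs for Section 2

**Proof of Theorem 1.** Let $A$ be an average of $n$ i.i.d. variables in $[0,1]$ with mean $u>0$. Then
$$\mathbb E(\sqrt A-\sqrt u)^2\le\operatorname{Var}(A)/u\le(1-u)/n,$$
and the final bound is trivial if $u=0$. Apply this to $A$ and to $1-A$. It follows that
$$\mathbb E\,d(G_n,F^Y)^2\le1/n\tag{4}$$
both for $G_n=\mathbb F_n$ and for $G_n=n^{-1}\sum_iF^\epsilon(\cdot-\beta_0^\top\tilde X_i)$, where $F^\epsilon$ is the true noise distribution function. The triangle inequality gives $\mathbb E[nU_n(\beta_0)^2]\le4$.

The variables $\epsilon_k^\circ=\epsilon_{2k}-\epsilon_{2k-1}$ are independent, symmetric, and independent of the covariates. Conditioning on the covariates gives $\mathbb ES_m(\beta_0)^2\le1$. Coverage follows from Markov's inequality. ∎

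**Proof of Lemma 1.** We have $|v^\top R_0(z)M_0(z)|\le B\|v\|M_0(\operatorname{Re}z)$. If $v^\top R_0$ is entire, Lemma 3 shows that it equals a constant $c$. Then $\mathbb E[(v^\top X-c)e^{z\beta_0^\top X}]=0$ for all $z$, which means that $\mathbb E[v^\top X\mid\beta_0^\top X]=c$. The converse is immediate. ∎

**Proof of Lemma 2.** *Genericity.* Up to additive constants, all zero coordinates come from countably many analytic functions. They are obtained by taking a rational disc $\mathcal D$ and a rational ball of vectors $\beta$ on which $M_\beta$ has no zero on $\partial\mathcal D$. A finite family of these functions is defined on a convex open set. There its Jacobian has maximal rank, and hence locally constant rank, outside the zero set of a nonzero analytic minor. This exceptional set is null.

Similarly, $\operatorname{rank}\Sigma(\beta)$ is the dimension of the span of $\{R_\beta(x)-\mathbb EX:x\in\mathbb R\}$. These vectors are analytic in $\beta\in\mathbb R^p$, so the rank is maximal almost everywhere.

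*The chart.* On $\overline{\mathcal D}$, write $M_\beta=P_\beta u_\beta$ with $u_\beta$ holomorphic and free of zeros. Then
$$z\,v^\top R_\beta=\frac{\partial_vP_\beta}{P_\beta}+\frac{\partial_vu_\beta}{u_\beta}.$$
Since $\deg\partial_vP_\beta<\deg P_\beta$, we obtain
$$v^\top R_\beta\text{ has no pole in }\mathcal D\iff\partial_vP_\beta=0.\tag{5}$$
Thus the differentials at $\beta_0$ of the zero coordinates of depth less than $a$ span the annihilator of $V(a)$. For $a=a_j+\eta_0$, this space has dimension at least $j$. We can therefore choose $\theta_1,\dots,\theta_r$ successively, with independent differentials and with the depths required in part 1. Complete them with affine functions to obtain a chart. We take $\eta_0$ smaller than all gaps between distinct widths.

*Part 2.* Let $i$ be the first index with $a_i=a_j$. The coordinates $\theta_1,\dots,\theta_{i-1}$ have depth less than $a_j$, and $\operatorname{codim}V(a_j)\le i-1$. Their differentials therefore span those of all zero coordinates of depth less than $a_j$.

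By genericity, the differential of each such coordinate remains in the span of $d\theta_1,\dots,d\theta_{i-1}$ near $\beta_0$. The coordinate thus vanishes near $\beta_0$ on the connected analytic manifold $\mathcal M=\{\theta_1=\dots=\theta_{j-1}=0\}$.

Now let $z_0$ be a zero of $M_0$ of multiplicity $\ell$ with $|\operatorname{Re}z_0|<a_j$. We have shown that $M_\beta^{(l)}(z_0)=0$ for $l<\ell$ and $\beta\in\mathcal M$ near $\beta_0$. By analyticity in $\beta$, this holds on all of $\mathcal M$.

*Part 3.* By Lemma 1 and genericity, the directions $v$ for which $v^\top R_\beta$ is entire form a space of dimension at least $p-r$. By (5), this space is contained in the common kernel of $d\theta_1(\beta),\dots,d\theta_r(\beta)$, which has dimension $p-r$. The two spaces are therefore equal.

For $v$ tangent to $\{\theta_1=\dots=\theta_r=0\}$, the proof of Lemma 1 now gives $v^\top R_\beta\equiv v^\top\mathbb EX$. Hence $M_\beta(x)e^{-x\beta^\top\mathbb EX}$ is constant on this manifold for every real $x$. ∎

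**Proof of Theorem 2.** *Step 1: localization.* Let $\Psi(\beta)=m'^{-1}\sum_kX_k^\circ\tanh(Y_k^\circ-\beta^\top X_k^\circ)$, so that $\|\Psi(\beta)\|\le2B\,S_m(\beta)/\sqrt{m'}$. For a unit vector $v$, the map $t\mapsto-v^\top\Psi(\beta_0+tv)$ is nondecreasing. On $[0,1]$, its derivative is at least
$$v^\top\Big[\frac1{m'}\sum_kX_k^\circ X_k^{\circ\top}\operatorname{sech}^2(|\epsilon_k^\circ|+2B)\Big]v.$$
The matrix converges to a positive definite limit. So there is $c>0$ such that, with probability tending to one,
$$\|\Psi(\beta)\|\ge c\min\{1,\|\beta-\beta_0\|\}-\|\Psi(\beta_0)\|\quad\text{for all }\beta.$$
Therefore $\sup_{\widehat C_\alpha}\|\beta-\beta_0\|=O_{\mathbb P}(m^{-1/2})$. This proves the bound for all $j$ with $\gamma_j=0$.

*Step 2: test functions.* Suppose $\gamma_j>0$, and let $z_0$ be the zero to which $\theta_j$ is attached. For small $\eta_0$, we can choose a disc $\mathcal D$ of radius $\rho$ centered at $z_0$, as in Section 2.2, and a number $s<\kappa$ such that:

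- $M^\epsilon$ has no zero on $\overline{\mathcal D}$, by (A2);
- $a:=|\operatorname{Re}z_0|+\rho<s$;
- $e_n:=n^{-1/2}+n^{a/s-1}\log^2n=O(n^{-\gamma_j+\eta_j})$.

Expand the exponential in a power series and use
$$\mathbb E\Big\|\frac1n\sum_i\tilde X_i^{\otimes k}-\mathbb EX^{\otimes k}\Big\|\le B^k/\sqrt n.$$
This gives
$$\sup|\widehat M_\beta(z)-M_\beta(z)|=O_{\mathbb P}(n^{-1/2})\tag{6}$$
over bounded sets of $(\beta,z)$, and the same holds for the derivatives in $\beta$. By Step 1, with probability tending to one, $|M_\beta|$ and $|\widehat M_\beta|$ are bounded away from zero on $\partial\mathcal D$, uniformly over $\beta\in\widehat C_\alpha$.

Take $\beta\in\widehat C_\alpha$, and let $\widehat\mu_\beta$ be the empirical distribution of the $\beta^\top\tilde X_i$. By (4), there is a distribution function $F$ with $d(\widehat\mu_\beta*F,F^Y)=O_{\mathbb P}(n^{-1/2})$, where the bound is uniform in $\beta$. Let $\psi$ be holomorphic near $\overline{\mathcal D}$ with $|\psi|\le1$ on $\partial\mathcal D$, and put
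$$h(y)=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{\psi(z)\,e^{zy}}{M^\epsilon(z)\,\widehat M_\beta(z)}\,dz.$$
Then $|h(y)|+|h'(y)|\le Ce^{a|y|}$, and Cauchy's theorem gives $\int h(t+u)\,\widehat\mu_\beta(du)=0$ for every $t$. Moreover,
$$\int h\,dF^Y=\frac1{2\pi i}\oint_{\partial\mathcal D}\psi\,\frac{M_0}{\widehat M_\beta}\,dz.$$
Lemma 5 and (6) now yield
$$\sup_{\beta\in\widehat C_\alpha}\ \sup_\psi\ \Big|\oint_{\partial\mathcal D}\psi\,\frac{M_0}{M_\beta}\,dz\Big|=O_{\mathbb P}(e_n).\tag{7}$$

*Step 3: the zero coordinates.* For $|w-z_0|=2\rho$, apply (7) to the uniformly bounded functions
$$\psi(z)=\frac{u_\beta(z)}{u_{\beta_0}(z)\,(w-z)}.$$
By the residue theorem,
$$\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{P_{\beta_0}(z)}{P_\beta(z)}\,\frac{dz}{w-z}=\frac{P_{\beta_0}(w)}{P_\beta(w)}-1.$$
So $P_\beta-P_{\beta_0}$ is $O_{\mathbb P}(e_n)$ on that circle, uniformly in $\beta\in\widehat C_\alpha$. The same is then true of its coefficients. Together with Step 1, this proves the bound for $\widehat C_\alpha$.

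Finally, $Q(\widehat\beta)\le Q(\beta_0)+1=O_{\mathbb P}(1)$. Hence $\widehat\beta\in\widehat C_\alpha$ with probability arbitrarily close to one when $\alpha$ is small, and $\widehat\beta$ has the same rates. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 3.** Let $\mathsf H(f_1,f_2)=\|\sqrt{f_1}-\sqrt{f_2}\|_2$. Below, $c\le1$ and the constants $C$ do not depend on $c$ or $\beta$. Define
$$\beta^{(j)}=\theta^{-1}\big(0,\dots,0,\theta_j(\beta),\dots,\theta_p(\beta)\big),$$
so that $\beta^{(1)}=\beta$ and $\beta^{(p+1)}=\beta_0$. Let $k$ be the number of indices with $\gamma_j=1/2$, and put $\beta'=\beta^{(k+1)}$. Then
$$\|\beta-\beta'\|\le Cc\,n^{-1/2},\qquad\|\beta-\beta_0\|+\|\beta'-\beta_0\|\le Cc\,m^{-1/2}.$$

*Step 1: reduction.* It suffices to construct a density $f_\beta$ with Fisher information at most $C$ such that
$$\mathsf H(f_\beta,f)\le Cc\,m^{-1/2},\qquad\|\mu_{\beta'}*f_\beta-\mu_0*f\|_1\le Cc/n.\tag{8}$$
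Indeed, translating a density with Fisher information $I$ by $t$ moves it by at most $|t|\sqrt I/2$ in $\mathsf H$. The two distributions of a matched pair are therefore within distance $Cc\,m^{-1/2}$. For an unmatched response, we use $\mathsf H^2\le\|\cdot\|_1$ and obtain
$$\mathsf H(\mu_\beta*f_\beta,\ \mu_0*f)\le C\|\beta-\beta'\|+(Cc/n)^{1/2}\le C(c/n)^{1/2}.$$
The unmatched covariates have the same distribution in both models. Since $\mathsf H^2$ is subadditive over independent observations, the total variation distance for the entire data is at most $C\sqrt c$. This is at most $\xi$ for small $c$.

*Step 2: case (a).* Here $k=r$. By part 3 of Lemma 2, the density $f_\beta=f(\cdot+(\beta'-\beta_0)^\top\mathbb EX)$ satisfies $\mu_{\beta'}*f_\beta=\mu_0*f$. So (8) holds.

*Step 3: approximate division in case (b).* If $k=p$, take $f_\beta=f$. Otherwise, $a_j>\kappa/2$ and $\eta_j=\eta$ for all $j>k$. We can choose $\kappa'>\kappa$ and numbers $b_j$, $j>k$, such that
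$$\kappa'/2<b_j<\min\{a_j,\kappa'\},\qquad1-b_j/\kappa'\le\gamma_j+\eta.$$
For $\kappa>0$, take $\kappa'$ just above $\kappa$ and $b_j$ just below $\min\{a_j,\kappa\}$. For $\kappa=0$, take $\kappa'<a_1$ and $b_j$ just below $\kappa'$. With $\delta_j=c\,\delta_j^-$, we then have
$$\delta_j\le c\min\{m^{-1/2},\ n^{b_j/\kappa'-1},\ n^{-\eta}\}.\tag{9}$$

For $j>k$, put
$$\Delta_j=\frac{M_{\beta^{(j)}}-M_{\beta^{(j+1)}}}{M_0},\qquad\Delta=\sum_{j>k}\Delta_j=\frac{M_{\beta'}}{M_0}-1.$$
By part 2 of Lemma 2, $\Delta_j$ is holomorphic in $|\operatorname{Re}z|<a_j$. Its numerator is bounded by $C\delta_je^{C|z|}$. Lemma 4 gives $|\Delta_j(z)|\le C\delta_j\exp(|z|^{3/2})$ on each smaller closed strip.

Let $\varphi$ be the $\mathcal N(0,\sigma^2/2)$ density, with Laplace transform $\Phi(z)=e^{\sigma^2z^2/4}$. Fix an integer $N\ge1/\eta$ and put $\Xi=\Phi\sum_{l=1}^N(-\Delta)^l$. Then
$$M_{\beta'}(\Phi+\Xi)=M_0\Phi-M_0\Phi\,(-\Delta)^{N+1}.$$

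Expand $\Xi$ into monomials in the $\Delta_j$, and let $\Xi_j$ collect those whose smallest index is $j$. The function $\Xi_j$ is holomorphic in $|\operatorname{Re}z|<a_j$, vanishes at $0$, and satisfies
$$|\Xi_j(x+iy)|\le C\delta_je^{-\sigma^2y^2/8},\qquad|x|\le b_j.$$
Shift the line of Fourier inversion to $x=\pm b_j$. This shows that $\Xi_j$ is the Laplace transform of a real function $w_j$ with
$$|w_j(u)|\le C\delta_je^{-b_j|u|},\qquad\int w_j=0.$$
In the same way, $\Phi\Delta^{N+1}$ is the transform of a function with $L^1$ norm at most $C\max_{j>k}\delta_j^{N+1}\le Cc/n$. For $w=\sum_jw_j$, we conclude that
$$\|\mu_{\beta'}*(\varphi+w)-\mu_0*\varphi\|_1\le Cc/n.$$

*Step 4: positivity.* Let $T=(\log n)/\kappa'$ and
$$\bar w=w\,1_{[-T,T]}-\varphi\int_{-T}^Tw.$$
Then $\int\bar w=0$, and (9) gives
$$\|\bar w-w\|_1\le\frac{Cc}n,\qquad\int|\bar w(u)|e^{\kappa'|u|}du\le Cc,\qquad\int|\bar w(u)|e^{\kappa'|u|/2}du\le\frac{Cc}{\sqrt m}.$$

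Put $f_1=g*\varphi$ and $f_2=f_1+g*\bar w$. By (A3), $f_1\ge g/C$ and $|g*\bar w|\le Cc\,g$. So $f_2$ is a density when $c$ is small.

Also by (A3), $\int g(t-u)^2/g(t)\,dt\le Ce^{\kappa'|u|}$. Minkowski's inequality gives
$$\mathsf H(f_1,f_2)\le C\Big\|\frac{g*\bar w}{\sqrt g}\Big\|_2\le C\int|\bar w(u)|e^{\kappa'|u|/2}du\le\frac{Cc}{\sqrt m}.$$

Finally, take $f_\beta=\varphi*f_2$, whose Fisher information is at most $2/\sigma^2$. We have $f=\varphi*f_1$, and convolution with a density contracts both $\mathsf H$ and the $L^1$ norm. Hence (8) holds. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 2, since $\theta$ is a diffeomorphism.

For the converse, apply Theorem 3 with $\xi=(1-2\alpha)/2$, and let $\mathcal A$ be the box appearing there. Under $(\beta_0,f)$, each point of $\mathcal A$ belongs to $\mathcal C$ with probability at least $1-\alpha-\xi=1/2$. The ratio $\operatorname{vol}(\mathcal C\cap\mathcal A)/\operatorname{vol}(\mathcal A)$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/4$.

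The box also contains a point whose distance from $\beta_0$ is of order $\delta_p^-$. This point and $\beta_0$ both belong to $\mathcal C$ with probability at least $1/2-\alpha$. ∎

**Proof of Theorem 4.** Let $P$ be the monic polynomial of degree $\nu$ with the zeros of $M_0$ in $\Omega$. If $H$ is a polynomial of degree less than $\nu$, an expansion at infinity shows that $\oint_{\partial\Omega}z^lH/P\,dz=0$ for all $l<\nu$ only if $H=0$.

By residues, the $h_l$ lie in the span of the $\nu$ functions $y^ke^{z_0y}$, where $z_0\in\Omega$ is a zero and $k$ is less than its multiplicity. They are linearly independent, because a nonzero polynomial of degree less than $\nu$ cannot cancel all poles of $1/M_0$ in $\Omega$. So they form a basis of this span. They are analytic and have mean zero, and $Y$ has a density. Hence $W_\Omega$ is positive definite. Furthermore,
$$(D_\Omega v)_l=\frac1{2\pi i}\oint_{\partial\Omega}z^{l+1}M^\epsilon(z)\,v^\top R_0(z)\,dz.$$
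By (A2) and the first observation, $D_\Omega v=0$ if and only if $v^\top R_0$ has no pole in $\Omega$. The kernels of the $J_\Omega$ therefore decrease to $V(\kappa/2)$, and they equal this space for large $\Omega$. This space is $\{0\}$ exactly when $a_p<\kappa/2$.

Next, $\mathbb E|\widehat M^Y(z)-M^Y(z)|^2\le C/n$ on a contour slightly larger than $\partial\Omega$. Cauchy's formula gives $\sup_{\partial\Omega}|\widehat M^Y-M^Y|=O_{\mathbb P}(n^{-1/2})$. Together with (6), we get, uniformly on $\partial\Omega$,
$$\frac{\widehat M^Y}{\widehat M_{\beta_0}}=M^\epsilon+\frac{\widehat M^Y-M^Y}{M_0}-M^\epsilon\,\frac{\widehat M_{\beta_0}-M_0}{M_0}+O_{\mathbb P}(n^{-1}).$$
Integration against $z^l$ yields
$$\widehat\Psi(\beta_0)=\frac1n\sum_jh(\tilde Y_j)-\frac1n\sum_i\bar h(\tilde X_i)+O_{\mathbb P}(n^{-1}).$$
Thus $\sqrt n\,\widehat\Psi(\beta_0)\to_d\mathcal N(0,W_\Omega)$.

By Theorem 2, $\widehat\beta-\beta_0=O_{\mathbb P}(n^{-1/2})$. By Rouché's theorem, $\nu$ is estimated correctly with probability tending to one. The uniform bounds above give $\nabla\widehat\Psi\to_{\mathbb P}-D_\Omega$, uniformly on shrinking neighborhoods of $\beta_0$. They also show that the estimated versions of $h$ and $\bar h$ have errors $o_{\mathbb P}(1)e^{a|y|}$ and $o_{\mathbb P}(1)$. Since $\mathbb Ee^{2a|Y|}<\infty$, we get $\widehat W\to_{\mathbb P}W_\Omega$. A Taylor expansion of $\widehat\Psi(\widehat\beta)$ now gives
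$$\check\beta_\Omega-\beta_0=J_\Omega^{-1}D_\Omega^\top W_\Omega^{-1}\widehat\Psi(\beta_0)+o_{\mathbb P}(n^{-1/2}),$$
and the result follows. ∎

**Proof of Theorem 5.** Consider submodels with regression vector $\beta_0+tv$, noise density $f(1+tg_1)$, and covariate distribution $(1+tg_2)\,d\mathbb P^X$. Here $g_1$ and $g_2$ are bounded and centered. These submodels are differentiable in quadratic mean, and so are their marginals. When $t$ is of order $n^{-1/2}$, the log-likelihood ratio of the matched sample tends to zero in probability, because $m/n\to0$.

The experiment is therefore locally asymptotically normal. Its scores, as elements of $L_0^2(\mathbb P^Y)\oplus L_0^2(\mathbb P^X)$, are
$$\big(s_v+\mathbb E[g_1(\epsilon)+g_2(X)\mid Y],\ g_2\big),\qquad s_v=-\mathbb E\big[v^\top X\,(f'/f)(\epsilon)\mid Y\big].$$
The orthogonal complement of the nuisance scores consists of the pairs $(h,-\bar h)$ with $h$ in
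$$\mathcal K=\Big\{h\in L^2(\mathbb P^Y):\int h(t+u)\,\mu_0(du)=0\text{ for a.e. }t\Big\}.$$
The efficient information in direction $v$ is the squared norm of the projection of $(s_v,0)$ on this complement:
$$v^\top Jv=\sup_{h\in\mathcal K\setminus\{0\}}\frac{\big(\mathbb E[h(Y)s_v(Y)]\big)^2}{\mathbb Eh(Y)^2+\mathbb E\bar h(X)^2}.\tag{10}$$

The density $q=\mu_0*f$ of $Y$ inherits condition (a) or (b) from $f$. For (a), this follows from $(q'/q)(y)=\mathbb E[(f'/f)(\epsilon)\mid Y=y]$. By Lemma 6, the spans of the functions $h_l$, as $\Omega$ increases, are dense in $\mathcal K$.

On these spans, integration by parts gives $\mathbb E[h(Y)s_v(Y)]=\mathbb E[h'(Y)\,v^\top X]$. The supremum in (10), restricted to the span for a given $\Omega$, is thus $v^\top J_\Omega v$. The ratio in (10) is continuous in $h$, so $J_\Omega\uparrow J$. The kernel of $J$ was found in the proof of Theorem 4.

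The convolution theorem (van der Vaart, 1998, Chapter 25) gives the bound $J^{-1}$ when $J$ is invertible. When $J$ is singular, it excludes regular estimators, since there are submodels with a fixed $v\ne0$ and arbitrarily small information.

Finally, the inner product of $(h,-\bar h)$ with the score above is $D_\Omega v$, whatever $g_1$ and $g_2$ are. By Le Cam's third lemma and the expansion in the proof of Theorem 4, $\check\beta_\Omega$ is regular. ∎

## Appendix B: Auxiliary results and their proofs

Throughout, $\mu$ is a probability measure on $[-b,b]$ with Laplace transform $M$.

**Lemma 3.** *If $A$ is entire and $|A(z)M(z)|\le CM(\operatorname{Re}z)$ on $\mathbb C$, then $A$ is constant.*

*Proof.* The functions $e^{-bz}AM$ and $e^{-bz}M$ are bounded in the right half-plane. So $A$ is a quotient of bounded holomorphic functions there, and likewise in the left half-plane.

By Krein's theorem, an entire function with this property is of exponential type, and its type is the larger of the two numbers $\limsup_{x\to\pm\infty}|x|^{-1}\log|A(x)|$ (Rosenblum and Rovnyak, 1994, Chapter 6). Here $|A|\le C$ on the real axis, so the type is zero. By the Phragmén–Lindelöf principle, a function of type zero which is bounded on a line is constant. ∎

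**Lemma 4.** *Let $0<a'<a$. Let $H$ be entire with $|H(z)|\le Ae^{c|z|}$, and suppose that $H/M$ is holomorphic in $|\operatorname{Re}z|<a$. Then*
$$|H(z)/M(z)|\le CA\exp(|z|^{3/2})\quad\text{for }|\operatorname{Re}z|\le a',$$
*where $C$ depends only on $a,a',b,c$.*

*Proof.* We use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). Since $M(0)=1$, it states the following for $\varrho>0$ and $0<t<1$. In the disc $|w|\le\varrho$, outside a union of discs whose radii sum to at most $4t\varrho$,
$$\log|M(w)|\ge-\Big(2+\log\frac{3e}{2t}\Big)\log\max_{|\zeta|=2e\varrho}|M(\zeta)|.$$
Take $\rho=\min\{1,a-a'\}$, $\varrho=|z|+2$ and $t=\rho/(32\varrho)$. Some circle around $z$ of radius less than $\rho$ avoids the exceptional discs. On it, $\log|M|\ge-C\varrho\log\varrho$. Now apply the maximum principle to $H/M$. ∎

**Lemma 5.** *Let $\mathbb P(|Y|\ge y)\le Le^{-sy}$ for $y\ge0$. Let $F$ be any distribution function such that $G=\mu*F$ satisfies $d(G,F^Y)\le Kn^{-1/2}$. Let $0\le a<s$, and let $h$ be continuously differentiable with*
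$$|h(y)|+|h'(y)|\le e^{a|y|},\qquad\int h(t+u)\,\mu(du)=0\ \text{ for all }t.$$
*Then, for $n\ge n_0$,*
$$\Big|\int h\,dF^Y\Big|\le C\big(n^{-1/2}+n^{a/s-1}\log^2n\big),$$
*where $C$ and $n_0$ depend only on $a,b,s,K,L$.*

No tail condition is placed on $F$. This is what allows us to profile over all noise distributions.

*Proof.* Let $\Lambda(y)^2$ be the expression in braces in the definition of $d(G,F^Y)$. Then $\int\Lambda^2/(1+y^2)\,dy\le C/n$, and
$$|G-F^Y|\le\Lambda^2+2\Lambda\sqrt{\min\{F^Y,1-F^Y\}}\le\Lambda^2+C\Lambda e^{-s|y|/2}.$$
Put $T=(\log n)/s$. Let $\chi$ equal one on $[-T,T]$, vanish outside $[-T-1,T+1]$, and be linear in between. We bound the three terms in
$$\int h\,dF^Y=\int h(1-\chi)\,dF^Y+\int h\chi\,d(F^Y-G)+\int h\chi\,dG.$$

The first term is at most $Ce^{(a-s)T}=Cn^{a/s-1}$ in absolute value.

By integration by parts and the Cauchy–Schwarz inequality, the second is at most
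$$\frac{Ce^{aT}T^2}n+\frac C{\sqrt n}\Big(\int_{-T-1}^{T+1}(1+y^2)\,e^{(2a-s)|y|}\,dy\Big)^{1/2}.$$
The last integral is bounded if $a<s/2$, and is at most $CT^3e^{(2a-s)T}$ otherwise. In both cases we obtain the claimed order.

For the third term, $\int(h\chi)(t+u)\,\mu(du)$ vanishes when $|t|\le T-b$ and is bounded by $Ce^{aT}$ for all $t$. The $F$-mass of $\{|t|>T-b\}$ is at most the $G$-mass of $\{|y|>T-2b\}$. To bound the latter, use $1-G\le2(1-F^Y)+2\Lambda^2$ and monotonicity:
$$1-G(T-2b)\le\int_{T-2b-1}^{T-2b}\{2(1-F^Y)+2\Lambda^2\}\,dy\le\frac{CT^2}n.$$
The left tail is treated in the same way. So the third term is at most $Ce^{aT}T^2/n$. ∎

The last lemma is a weighted form of the theorem of Schwartz (1947) that mean-periodic functions are limits of exponential polynomials. The function $A$ in its proof is adapted from the Carleman transform method in Kahane (1959).

**Lemma 6.** *Let $q$ be a positive density which satisfies condition (a) of Theorem 5, in which case we set $\kappa=\infty$, or condition (b). Suppose that $h\in L^2(q)$ and $\int h(t+u)\,\mu(du)=0$ for almost every $t$. Then $h$ lies in the closed span in $L^2(q)$ of the functions $y^le^{z_0y}$, where $z_0$ is a zero of $M$ with $|\operatorname{Re}z_0|<\kappa/2$ and $l$ is less than its multiplicity.*

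*Proof.* Let $\phi\in L^2(1/q)$ be such that $G(z)=\int e^{zy}\phi(y)\,dy$ vanishes at these zeros, with their multiplicities. By the Hahn–Banach theorem, it suffices to show that $\int\phi h=0$.

*Case (b).* By the Paley–Wiener theorem, the Laplace transform identifies $L^2(1/q)$ with the Hardy space $H^2$ of the strip $|\operatorname{Re}z|<\kappa/2$. The function $h$ annihilates $\mu*\psi$ for every $\psi\in L^2(1/q)$. In other words, it annihilates $MH^2$.

We transfer two facts from the disc by a conformal map (Garnett, 1981, Chapter II). First, by Beurling's theorem, the closure of $MH^2$ is $IH^2$, where $I$ is the inner factor of $M$. Second, the singular measure of $I$ vanishes on every boundary arc across which $M$ is analytic.

The singular measure can thus only charge the two ends of the strip. An atom at an end would force $|M(iy)|\le C\exp(-ce^{\pi|y|/\kappa})$ as $y$ tends to that end. This is impossible, because $e^{-bz}M$ is bounded in the right half-plane and hence
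$$\int\frac{\log|M(iy)|}{1+y^2}\,dy>-\infty.$$
So $I$ is a Blaschke product, $G\in IH^2$, and $\int\phi h=0$.

*Case (a).* By rescaling, we may assume $\sigma=1$. For $w\in\mathbb C$ and $t\in\mathbb R$, put
$$E(w,t)=\int\phi(y)\int_t^ye^{w(y-s)}h(s)\,ds\,dy.$$
Write $x=\operatorname{Re}w$, $\tilde\phi=|\phi|/\sqrt q$ and $\tilde h=|h|\sqrt q$. Suppose that $|t-2x|\le b$ and that $s$ lies between $t$ and $y$. With $\ell=|y-s|$, we have
$$\int_s^y(u-2x)\,du\ge\ell\,(|s-2x|-2b)+\ell^2/2.$$
Since $q'(u)/q(u)+u$ is bounded, it follows that
$$|\phi(y)e^{w(y-s)}h(s)|\le C\,\tilde\phi(y)\,\tilde h(s)\exp\big(-\ell|s-2x|/2-\ell^2/8\big).\tag{11}$$
Young's inequality gives $|E(w,t)|\le C\|\tilde\phi\|_2\|\tilde h\|_2$ for $|t-2x|\le b$. The same estimate, with a constant depending on $|t-2x|$, shows that $E(\cdot,t)$ is entire for each $t$.

For $T\in\mathbb R$, define
$$A(w)=\frac1{M(w)}\int e^{wu}E(w,T+u)\,\mu(du)=E(w,0)-\frac{G(w)}{M(w)}\int e^{wu}\int_0^{T+u}e^{-ws}h(s)\,ds\,\mu(du).$$
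The last double integral does not depend on $T$, because $\int h(t+u)\,\mu(du)=0$ almost everywhere. Since $G/M$ is entire, $A$ is entire. Choosing $T=2x$ gives $|A(w)M(w)|\le CM(\operatorname{Re}w)$. By Lemma 3, $A$ is a constant $c$.

It remains to relate $c$ to $\int\phi h$. For arbitrary $\phi\in L^2(1/q)$ and $h\in L^2(q)$, and for $N\ge2$, define the bilinear form
$$\mathcal B_N(\phi,h)=\frac1{\log N}\int_N^{N^2}\int E(x,2x+u)\,\frac{e^{xu}\,\mu(du)}{M(x)}\,dx.$$
Integrating (11) in $x$ bounds its kernel by
$$\frac C{\log N}\min\{N^2,2/\ell\}\,e^{-\ell^2/8}.$$
The integral of this expression over $\ell>0$ is bounded uniformly in $N$. By Young's inequality, the forms $\mathcal B_N$ are uniformly bounded.

If $\phi$ and $h$ are smooth with compact support, then for large $x$ and $|u|\le b$,
$$E(x,2x+u)=-\int\phi(y)\int_y^\infty e^{-x(s-y)}h(s)\,ds\,dy=-\frac1x\int\phi h+O(x^{-2}).$$
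So $\mathcal B_N(\phi,h)\to-\int\phi h$ for such pairs, and by density for all pairs.

For our particular pair, $\mathcal B_N(\phi,h)=c\,(N^2-N)/\log N$. Convergence forces $c=0$, and hence $\int\phi h=0$. ∎

## References

- Azadkia, M. and Balabdaoui, F. (2024). Linear regression with unmatched data: a deconvolution perspective. *J. Mach. Learn. Res.* 25(197), 1–55.
- Balabdaoui, F. and Chen, J. (2026a). Semi-supervised learning in unmatched linear regression using an empirical likelihood approach. arXiv:2601.19649.
- Balabdaoui, F. and Chen, J. (2026b). Unmatched data augmentation for classification with Linkit regression. arXiv:2611.37587.
- Balabdaoui, F., Di Noia, A. and Durot, C. (2025). Deconvolution in unlinked linear models. arXiv:2512.19929.
- Balabdaoui, F., Doss, C. R. and Durot, C. (2021). Unlinked monotone regression. *J. Mach. Learn. Res.* 22(172), 1–60.
- Balabdaoui, F., Slawski, M. and Steffani, J. (2025). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.
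- Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.
- Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11, 309–340.
- Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. B* 78, 231–252.
- D'Haultfœuille, X., Gaillac, C. and Maurel, A. (2022). Partially linear models under data combination. arXiv:2204.05175.
- Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press.
- Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 303–323.
- Hsu, D., Shi, K. and Sun, X. (2017). Linear regression without correspondence. arXiv:1705.07048.
- Kahane, J.-P. (1959). *Lectures on Mean Periodic Functions*. Tata Institute of Fundamental Research.
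- Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. *J. Opt. Soc. Amer. A* 4, 180–188.
- Levin, B. Ja. (1980). *Distribution of Zeros of Entire Functions*, revised edition. American Mathematical Society.
- Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 316–327.
- Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8, 691–717.
- Rosenblum, M. and Rovnyak, J. (1994). *Topics in Hardy Classes and Univalent Functions*. Birkhäuser.
- Schwartz, L. (1947). Théorie générale des fonctions moyenne-périodiques. *Ann. of Math.* 48, 857–929.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V. D. and Bi, Y. (2026). Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.
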